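# Density estimation for endogenously sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract –** The marginal density of a stationary continuous-time process is estimated from observations whose times may depend on the process in an unknown way. This dependence creates an error that no length of observation removes, and we find its minimax order. For a density of smoothness $s$, paths of regularity $H$ and gaps of order $\delta$, the order is $\delta^{2Hs/(s+1)}$ in mean integrated squared error. For Itô processes, it falls from $\delta^{s/(s+1)}$ to $\delta^{2s/(s+2)}$ when the times are stopping times. A sampler that can look a time $\varepsilon\le\delta$ ahead adds the term $\{\varepsilon\log(e\delta/\varepsilon)\}^{s/(s+1)}$. One estimator, with a suitable bandwidth, attains all these rates.

## 1 Introduction

Let $\{X_t\}$ be a stationary process with unknown marginal density $f$, observed at finitely many times in $[0,T]$. Castellana and Leadbetter [7] showed that a continuous record of an irregular path can give the rate $1/T$. Masry [15], Bosq [6] and Blanke and Pumo [5] studied kernel estimators for sampled paths. Lejeune [12] treated histograms and frequency polygons under renewal, jittered and high frequency sampling, and related the required time step to the regularity of the paths. For diffusions, Amorino and Gloter [2, 3] obtained the rates for deterministic steps, with a matching lower bound in dimension one.

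In these works the sampling times are independent of the process. Many records are not of this kind. A price is recorded when it moves, a sensor reports when its reading has changed, and a compression routine keeps peaks and discards what lies between them. We ask what becomes of the rates and of the critical time steps of [12] when nothing is known about the dependence.

Dependent sampling has been studied for other purposes. Melamed and Whitt [16] characterize when averages over sampling times agree with time averages. Duffie and Glynn [10] estimate parametric Markov models with a specified sampling intensity. Fukasawa [11] and Li et al. [13] describe the effect of stopping times on realized volatility. Davis, Obłój and Siorpaes [9] show that anticipating partitions can change the quadratic variation of Brownian motion, whereas stopping times cannot. Closest to our first theorem, Chao and Dobriban [8] study density estimation from independent data moved by an adversary. In our problem no value is altered: every observation lies on the true path. We know of no earlier minimax rate for the marginal density under dependent sampling of unknown form.

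We show that the length of the gaps alone imposes a floor on the risk, and that this floor is higher for rougher paths. Our main result concerns Itô processes, which need not be Markovian. It gives the minimax risk, up to constants, as a function of $T$, of the size of the gaps and of the time by which the sampler can look ahead. The optimal estimator uses smooth bins and weights each observation by the time elapsed *since the previous one*. Ordinary bins, or weights given by the time until the next observation, lose the benefit of stopping times.

Section 2 describes the sampling schemes. Section 3 deals with arbitrary times and Section 4 with Itô processes and limited foresight. Section 5 is a discussion, and the proofs are in Section 6.

## 2 Preliminaries and notations

Let $X=\{X_t,\ t\ge0\}$ be strictly stationary with continuous paths. To avoid tail conditions, we let it take values in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with distance $|y-z|$. Write $f$ for the density of $X_0$, $f_u$ for that of $(X_0,X_u)$, and $g_u=f_u-f\otimes f$. Throughout, $T\ge2$ and $0<\delta\le1$.

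### 2.1 Sampling schemes

The sampling times form a finite random set $\mathscr T=\{t_1<\dots<t_n\}\subset[0,T]$, defined on the same probability space as $X$. The data are the pairs $(t_k,X_{t_k})$, $1\le k\le n$. Put $t_0=0$ and $t_{n+1}=T$, and let $\ell_t$ be the length of the gap containing $t$. We say that $\mathscr T$ has *mesh* $\delta$ if

$$
\frac1T\,\mathrm E\int_0^T\ell_t^2\,dt=\frac1T\,\mathrm E\sum_{k=1}^{n+1}(t_k-t_{k-1})^3\le\delta^2. \tag{1}
$$

This holds if all gaps are at most $\delta$. It also holds for a Poisson process with mean spacing $\delta/3$.

**Arbitrary sampling –** Only (1) is assumed. The times may be chosen after the whole path has been seen.

**Sampling at stopping times –** The counting process $N_t=\#(\mathscr T\cap[0,t])$ is adapted to a filtration $(\mathcal F_t)$, specified in Section 4. Examples are level crossings and point processes whose intensity depends on the past of $X$.

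**Sampling with foresight $\varepsilon$ –** The variable $N_t$ is $\mathcal F_{t+\varepsilon}$-measurable for every $t$. An example is a recorder which, when triggered, stores a value and its date from a buffer of length $\varepsilon$. Foresight $0$ is the previous scheme, and foresight $\infty$ will mean arbitrary sampling.

### 2.2 Mean integrated squared error

We write $\mathrm{MISE}(\hat f)=\mathrm E\|\hat f-f\|_2^2$ and $\mathrm{ISB}(\hat f)=\|\mathrm E\hat f-f\|_2^2$. A *model* specifies both $X$ and $\mathscr T$. The minimax risk over a class of models is $\inf_{\hat f}\sup\mathrm{MISE}(\hat f)$, where the infimum runs over all functions of the data.

Fix $s\ge1$ and $L>1$, and let $r$ be the largest integer less than $s$. The class $\Sigma(s,L)$ consists of the densities whose derivatives of order $0,\dots,r$ are bounded by $L$, those of order $r$ being $(s-r)$-Hölder with constant $L$. The positive constants $c,C$ may depend on the constants in the assumptions, but never on $T,\delta,\varepsilon$ or the bandwidth.

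## 3 Arbitrary sampling times

### 3.1 Definitions and assumptions

A *window* of width $h$ is a measurable function $K_h(x,y)$ with the following properties.

**Assumptions K**

1. $K_h(x,\cdot)$ is of class $\mathcal C^2$ and vanishes outside the ball $B(x,h)$. Its derivatives of order $j\le2$ are bounded by $Ch^{-d-j}$.
2. In local coordinates, $\int K_h(x,y)P(y)\,dy=P(x)$ for every polynomial $P$ of degree less than $s$.

Our estimator is

$$
\hat f_h(x)=\Big[\frac1T\sum_{k=1}^n(t_k-t_{k-1})\,K_h(x,X_{t_k})\Big]_0^L, \tag{2}
$$

where $[a]_0^L=\min(L,\max(a,0))$.

Smooth convolution kernels of sufficient order are windows. So are those of the histogram ($s=1$) and of the frequency polygon ($d=1$, $s\le2$), once the indicator of each bin is replaced by a smooth symmetric bump with the same centre and integral. These two estimators still require only a bounded number of updates per observation.

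Fix $0<H<1$ and $M>0$, and put $\gamma_0=Hd$.

**Assumptions $B_0$**

1. $f\in\Sigma(s,L)$.
2. $f_u\le Mu^{-\gamma_0}$ for $0<u\le1$, and $|g_u|\le Mu^{-2}$ for $u\ge1$.
3. With $q=4/(1-H)$, one has $\big(\mathrm E\sup_{v\le u}|X_v-X_0|^q\big)^{1/q}\le Mu^H$ for all $u>0$.

The second condition is a version of Assumptions $A_1'$ in [12]. The third makes explicit the path regularity that $\gamma_0$ represents. In all lower bounds, $M$ is assumed to exceed a constant depending only on $d$ and $H$.

### 3.2 Rates of convergence

Define

$$
\psi_T=\begin{cases}
T^{-1}&\text{if }\gamma_0<1,\\
T^{-1}\log T&\text{if }\gamma_0=1,\\
T^{-2s/(2s+d-1/H)}&\text{if }\gamma_0>1.
\end{cases}
$$

These are the usual rates for a continuous record. For $s=1$ they are the rates in $T$ obtained for the histogram in [12].

**Theorem 3.1.** *Consider all models satisfying $B_0$ with arbitrary sampling of mesh $\delta$.*

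1. *Let $R=\max\{\psi_T,\ \delta^{2Hs/(s+1)}\}$ and $h=R^{1/(2s)}/8$. Then $\mathrm{MISE}(\hat f_h)\le CR$ in every such model.*
2. *For every $T$, the minimax risk is at least $c\,\delta^{2Hs/(s+1)}$.*

**Remark 1.** Under independent sampling, rough paths are an advantage, since they shorten the required time of observation [12]. Under dependent sampling they also raise the floor. The exponent of the floor does not depend on $d$.

**Remark 2.** The lower bound uses Poisson times that could be announced in advance. For general processes, nothing is therefore gained by forbidding the sampler to anticipate. This changes in the next section.

## 4 Sampling times with limited foresight

### 4.1 Definitions and assumptions

We now take $H=1/2$, so that $\gamma_0=d/2$, and add the following condition.

**Assumption $B_1$.** There are a filtration $(\mathcal F_t)$, an $(\mathcal F_t)$-Brownian motion $W$, and progressive processes $b,\sigma$ with norms at most $M$, such that $X$ is adapted and

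$$
X_t=X_0+\int_0^tb_u\,du+\int_0^t\sigma_u\,dW_u\pmod{\mathbb Z^d}.
$$

Foresight refers to this filtration. Its effect is measured by

$$
\eta(\varepsilon,\delta)=\begin{cases}
0&\text{if }\varepsilon=0,\\
\varepsilon\log(e\delta/\varepsilon)&\text{if }0<\varepsilon\le\delta,\\
\delta&\text{if }\delta<\varepsilon\le\infty.
\end{cases}
$$

### 4.2 Rates of convergence

**Theorem 4.1.** *Let $0\le\varepsilon\le\infty$. Consider all models satisfying $B_0$ and $B_1$ whose sampling has mesh $\delta$ and foresight $\varepsilon$. Put*

$$
R=\max\Big\{\psi_T,\ \ \delta^{2s/(s+2)},\ \ \eta(\varepsilon,\delta)^{s/(s+1)}\Big\}.
$$

1. *With $h=R^{1/(2s)}/8$, one has $\mathrm{MISE}(\hat f_h)\le CR$ in every such model.*
2. *The minimax risk is at least $cR$.*

**Remark 3.** Looking one mesh ahead is as harmful as seeing the whole path. Much shorter foresight already matters: the third term overtakes the second when $\varepsilon$ is of order $\delta^{(2s+2)/(s+2)}/\log(1/\delta)$. The logarithm in $\eta$ arises because the sampler can wait for an unusually large increment among $\delta/\varepsilon$ candidates.

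**Remark 4.** The lower bound for the third term uses only two uniformly elliptic Markov diffusions with smooth coefficients. They are coupled so that their paths meet at all the sampling times.

The following consequence is the analogue of the thresholds $\delta_n^*$ of [12]. Here both necessity and sufficiency hold.

**Corollary 4.2.** *Under $B_0$ and $B_1$, let $\delta=\delta_T$ and $T\to\infty$. The minimax risk is $O(\psi_T)$ if and only if*

$$
\delta=O\big(\psi_T^{(s+2)/(2s)}\big)\ \text{ for stopping times},\qquad
\delta=O\big(\psi_T^{(s+1)/s}\big)\ \text{ for arbitrary times}.
$$

**Remark 5.** Take $d=1$ and $s=2$. With periodic sampling, the frequency polygon has rate $1/T$ for a step of order $T^{-1/4}$ [12]. The mesh must be $O(T^{-1})$ for stopping times and $O(T^{-3/2})$ for arbitrary times.

At stopping times, the sampling contributes $\delta^2/h^4$ to our bound on the risk of (2). The next result shows that this order depends both on the smooth bins and on the direction of the weights. We call $(t_k-t_{k-1})/T$ the *backward* weights and $(t_{k+1}-t_k)/T$ the *forward* weights. The latter are the customary ones for deterministic times, as in [2].

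**Proposition 4.3.** *Let $X$ be stationary Brownian motion on $\mathbb T^1$ and let $T/\delta$ be an integer. Consider, without truncation, one of the following estimators:*

*(a) the histogram or the frequency polygon on $1/h\in\mathbb N$ ordinary bins, with backward weights, forward weights or their average;*

*(b) the kernel estimator with forward weights and bandwidth $h$, based on a bounded even kernel $K$ supported in $[-1,1]$ with $\int K=1$.*

*There is $c>0$ such that, if $h\le c$ and $\sqrt\delta\le ch$, then $\mathrm{ISB}\ge c\,\delta/h^2$ for some stopping times with gaps at most $\delta$.*

**Remark 6.** Balancing $\delta/h^2$ against the squared smoothing bias $h^4$ of the frequency polygon gives $\delta^{2/3}$. With smooth bins and backward weights, the floor is $\delta$.

## 5 Discussion

Dependence between the times and the path cannot be compensated by observing for longer. For Itô processes, Theorem 4.1 separates the risk into three parts. The first is the error of a continuous record. The second comes from not knowing how volatility is distributed within a gap. The third comes from the sampler's ability to select values by what follows them.

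Some questions remain. For $H\ne1/2$ we prove the optimality of the floor, but not of the term $\psi_T$. The lower bound $\delta^{2s/(s+2)}$ uses a non-Markovian volatility, so a smaller floor is possible in principle for Markov diffusions sampled at stopping times. Finally, our bandwidth depends on $s$, $H$, $\delta$ and $\varepsilon$, and we have not studied its selection from the data.

## 6 Proofs

For a finite measure $\nu$, write $K_h\nu(x)=\int K_h(x,y)\,\nu(dy)$ and $U_h\nu(x)=h^{-d}\nu(B(x,h))$. We identify $f$ with the measure $f(y)\,dy$. Put

$$
\|g\|_*=\|\min(1,|g|)\|_2,\qquad V(h)=\int_0^1\min(h^{-d},u^{-\gamma_0})\,du,\qquad Q=1+6^dL.
$$

The quantity $\|\cdot\|_*$ satisfies the triangle inequality, $\|g\|_*\le\|g\|_2$ and $\|g\|_*^2\le\|g\|_1$. The function $V$ is nonincreasing and

$$
V(h)\ge\max(1,h^{1/H-d}),\qquad V(h)/T\le C\psi_T\quad\text{for }h\ge\psi_T^{1/(2s)}/8. \tag{3}
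$$

Finally, with $\mathsf d_y$ the unit mass at $y$, let

$$
\mu=\frac1T\int_0^T\mathsf d_{X_t}\,dt,\qquad
\mu^\circ=\frac1T\sum_{k=1}^{n+1}(t_k-t_{k-1})\,\mathsf d_{X_{t_k}}.
$$

### 6.1 Upper bounds

#### 6.1.1 Auxiliary bounds

**Lemma 6.1 (continuous record).** *Assume $B_0$ and $|K_h(x,y)|\le Ch^{-d}\mathbf 1\{|x-y|\le h\}$. Then*

$$
\mathrm E\|K_h\mu-K_hf\|_2^2\le CV(h)/T.
$$

*In particular, $\mathrm E\,\mathrm{Leb}\{U_h\mu>Q\}\le CV(h)/T$.*

**Proof.** The covariance of $K_h(x,X_0)$ and $K_h(x,X_u)$ is bounded in absolute value by $Ch^{-d}$, by the Cauchy–Schwarz inequality. It is also bounded by $C\|g_u\|_\infty$. By $B_0$(2), its absolute integral over $u>0$ is at most $CV(h)$, which proves the first claim. The second follows from Chebyshev's inequality and $U_hf\le Q-1$. ∎

The next lemma is a truncated variant of Loeper's comparison [14] between transport distance and the $H^{-1}$ norm.

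**Lemma 6.2 (moving mass).** *Let $w$ be a finite measure on a space $\Theta$. Let $\nu'$ and $\nu$ be its images under two maps $y,z:\Theta\to\mathbb T^d$. Under K(1),*

$$
\|K_h\nu'-K_h\nu\|_*^2\le Ch^{-2}\int|y-z|^2\,dw+C\,\mathrm{Leb}\{U_{2h}\nu>Q\}.
$$

**Proof.** Write $K_h\nu'-K_h\nu=D_1+D_2$, where $D_1$ is the contribution of $\{|y-z|>h\}$. Then

$$
\|D_1\|_*^2\le\|D_1\|_1\le Cw\{|y-z|>h\}\le Ch^{-2}\int|y-z|^2\,dw.
$$

If $|y-z|\le h$, then $|K_h(x,y)-K_h(x,z)|\le Ch^{-d-1}|y-z|\,\mathbf 1\{|x-z|\le2h\}$. The Cauchy–Schwarz inequality gives

$$
D_2(x)^2\le Ch^{-2}\,U_{2h}\nu(x)\;h^{-d}\int|y-z|^2\,\mathbf 1\{|x-z|\le2h\}\,dw.
$$

Integrate this over $\{U_{2h}\nu\le Q\}$, and use $\min(1,D_2^2)\le1$ elsewhere. ∎

The bandwidths of both theorems satisfy $h\le1/8$ and $\delta^H\le8h$. For such $h$,

$$
\mathrm{MISE}(\hat f_h)\le C\Big(h^{2s}+\frac{V(h)}T+\mathrm E\|K_h\mu^\circ-K_hf\|_*^2\Big). \tag{4}
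$$

Indeed, the truncation in (2) bounds the $L_2$ error by $L$ times the $\|\cdot\|_*$ error of the untruncated sum. Taylor's formula and K(2) give $\|K_hf-f\|_\infty\le Ch^s$. The sum in (2) differs from $K_h\mu^\circ$ by $T^{-1}(T-t_n)K_h(\cdot,X_T)$. By (1), $\mathrm E(T-t_n)^2\le(T\delta^2)^{2/3}$. So this last term has expected squared norm at most $Ch^{-d}\delta/T$, which is at most $CV(h)/T$ by (3).

#### 6.1.2 Proof of Theorem 3.1, part 1

Put $\omega_t(u)=\sup_{0\le v\le u}|X_{t+v}-X_t|$, and let $\bar{\mathrm E}$ denote expectation under $T^{-1}dt\otimes\mathrm P$. By (1), the event $\{\ell_t>2^{j-1}\delta\}$ has measure at most $4^{1-j}$. Since $1-2/q=(1+H)/2$, Hölder's inequality and $B_0$(3) give

$$
\begin{aligned}
\bar{\mathrm E}\,\omega_t(\ell_t)^2
&\le\bar{\mathrm E}\,\omega_t(\delta)^2+\sum_{j\ge1}\bar{\mathrm E}\big[\omega_t(2^j\delta)^2\,\mathbf 1\{\ell_t>2^{j-1}\delta\}\big]\\
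&\le M^2\delta^{2H}\Big(1+\sum_{j\ge1}4^{jH}\,4^{-(j-1)(1+H)/2}\Big)\le C\delta^{2H}.
\end{aligned}
$$

Apply Lemma 6.2 with $w=dt/T$ on $[0,T]$, $z(t)=X_t$, and $y(t)=X_{t_k}$ for $t\in(t_{k-1},t_k]$. Then $\nu=\mu$, $\nu'=\mu^\circ$ and $|y(t)-z(t)|\le\omega_t(\ell_t)$. With Lemma 6.1 and (4), we obtain

$$
\mathrm{MISE}(\hat f_h)\le C\big(h^{2s}+V(h)/T+\delta^{2H}/h^2\big).
$$

Each term is at most $CR$ for the stated bandwidth. ∎

#### 6.1.3 A bound for stopping times

The integration by parts below is familiar for Riemann sums on deterministic grids; see Altmeyer [1] for the study of such sums. With backward weights, its integrand remains adapted when the grid consists of stopping times.

**Lemma 6.3 (stopping times).** *Assume $B_0$, $B_1$, K(1), mesh $\delta$, foresight $0$ and $\sqrt\delta\le8h$. Then*

$$
\mathrm E\|K_h\mu^\circ-K_hf\|_*^2\le C\big(V(h)/T+\delta^2/h^4\big).
$$

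**Proof.** Let $A_u=u-t_{k-1}$ for $u\in(t_{k-1},t_k]$. This process is adapted and left-continuous, and $\mathrm E\int_0^TA_u^2\,du\le T\delta^2$. Fix $x$ and put $\phi=K_h(x,\cdot)$. Integration by parts on each gap gives

$$
K_h\mu^\circ(x)-K_h\mu(x)=\frac1T\int_0^TA_u\,d\phi(X_u).
$$

By Itô's formula, the right side is $D(x)+S(x)$, where

$$
|D(x)|\le\frac{C}{Th^{d+2}}\int_0^TA_u\,\mathbf 1\{|x-X_u|\le h\}\,du,\qquad
S(x)=\frac1T\int_0^TA_u\,\nabla\phi(X_u)\cdot\sigma_u\,dW_u.
$$

The Cauchy–Schwarz inequality yields

$$
D(x)^2\le Ch^{-4}\,U_h\mu(x)\,\frac1{Th^d}\int_0^TA_u^2\,\mathbf 1\{|x-X_u|\le h\}\,du.
$$

Splitting according to whether $U_h\mu(x)\le Q$ and using Lemma 6.1, we get $\mathrm E\|D\|_*^2\le C(\delta^2/h^4+V(h)/T)$. By the Itô isometry and (3),

$$
\mathrm E\|S\|_2^2\le\frac{C\delta^2}{Th^{d+2}}\le\frac{Ch^{2-d}}T\le\frac{CV(h)}T.
$$

Lemma 6.1 completes the proof. ∎

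#### 6.1.4 Proof of Theorem 4.1, part 1

The case $\varepsilon=0$ follows from (4) and Lemma 6.3. The case $\varepsilon>\delta$ follows from Theorem 3.1, because $\delta^{2s/(s+2)}\le\delta^{s/(s+1)}$. Let $0<\varepsilon\le\delta$.

The process $X_{t+\varepsilon}$ satisfies $B_0$, and it satisfies $B_1$ in the filtration $(\mathcal F_{t+\varepsilon})$. In that filtration the sampling has foresight $0$. Lemma 6.3 therefore applies with $\mu^\circ$ replaced by

$$
\nu=\frac1T\sum_{k=1}^{n+1}(t_k-t_{k-1})\,\mathsf d_{X_{t_k+\varepsilon}}.
$$

We apply it to $K_h$, and also to $\Lambda(x,y)=h^{-d}\zeta((x-y)/h)$, where $\zeta$ is smooth and $\mathbf 1_{B(0,2)}\le\zeta\le\mathbf 1_{B(0,3)}$. The function $\Lambda$ satisfies K(1) with width $3h$. Since $U_{2h}\nu\le\Lambda\nu$ and $\Lambda f\le Q-1$, we have $\mathrm{Leb}\{U_{2h}\nu>Q\}\le\|\Lambda\nu-\Lambda f\|_*^2$. Lemma 6.2 now gives

$$
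\mathrm E\|K_h\mu^\circ-K_hf\|_*^2\le C\Big(\frac{V(h)}T+\frac{\delta^2}{h^4}+\frac{\mathrm E\,\Xi}{Th^2}\Big),\qquad
\Xi=\sum_{k=1}^{n+1}(t_k-t_{k-1})\,|X_{t_k+\varepsilon}-X_{t_k}|^2. \tag{5}
$$

To bound $\Xi$, cover $[0,T]$ by at most $2T/\delta$ intervals $J_j=[j\delta,(j+1)\delta)$. Put

$$
w_j=\sum_{k:\,t_k\in J_j}(t_k-t_{k-1}),\qquad Z_j=\sup_{t\in J_j}|X_{t+\varepsilon}-X_t|^2.
$$

Each $J_j$ is covered by at most $2\delta/\varepsilon$ intervals $[a,a+\varepsilon]$, on which $|X_{t+\varepsilon}-X_t|\le2\omega_a(2\varepsilon)$. By $B_1$ and the exponential martingale inequality, $\mathrm P(\omega_a(2\varepsilon)>z\sqrt\varepsilon)\le Ce^{-cz^2}$. A union bound gives $\mathrm EZ_j^2\le C\eta(\varepsilon,\delta)^2$.

Next, $w_j$ is at most $\delta$ plus the length of the first gap ending in $J_j$. By (1), $\mathrm E\sum_k(t_k-t_{k-1})^2\le T\delta$, so $\mathrm E\sum_jw_j^2\le CT\delta$. Hence

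$$
\mathrm E\,\Xi\le\Big(\mathrm E\sum_jw_j^2\Big)^{1/2}\Big(\mathrm E\sum_jZ_j^2\Big)^{1/2}\le CT\,\eta(\varepsilon,\delta).
$$

From (4) and (5),

$$
\mathrm{MISE}(\hat f_h)\le C\big(h^{2s}+V(h)/T+\delta^2/h^4+\eta(\varepsilon,\delta)/h^2\big)\le CR.\qquad\blacksquare
$$

### 6.2 Lower bounds

For each floor we construct processes $X^0,X^1$, with densities $f^0=1$ and $f^1$, which coincide at all the sampling times. The data then have the same law in both models, so

$$
\text{the minimax risk is at least }\tfrac14\|f^1-1\|_2^2. \tag{6}
$$

Below, $\alpha\in(0,1/2]$ is a sufficiently small constant depending on $d,s,L$. We write $\varphi_v$ for the density of $\mathcal N(0,vI)$ modulo $\mathbb Z^d$. It satisfies $\varphi_v\le C\max(1,v^{-d/2})$, and $|\varphi_v-1|\le Ce^{-v}$ for $v\ge1/3$.

We also use a Poisson process $\Pi$ on $\mathbb R$ with mean spacing $\delta/3$. The distances $A_t$ and $A_t'$ from $t$ to the previous and next points of $\Pi$ are independent exponential variables. Since $\mathrm E(A_t+A_t')^2=2\delta^2/3$, the set $\Pi\cap[0,T]$ has mesh $\delta$.

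#### 6.2.1 A family of deformations

Given $0<\rho\le1$, let $m=\lceil\rho^{-1/(s+1)}\rceil$ and $\theta=\alpha m^{-s}$. Let $\mathbf e$ be the first coordinate vector. For $0\le\vartheta\le\theta$, define a diffeomorphism of $\mathbb T^d$ by

$$
\Phi_\vartheta(y)=y+\frac{\vartheta}{2\pi m}\sin(2\pi my_1)\,\mathbf e.
$$

It moves points by at most $\theta/m\le\rho$ and has Lipschitz constant at most $3/2$.

**Lemma 6.4.** *Let $Y$ be uniform on $\mathbb T^d$. Let $\chi$ be an independent $[0,1]$-valued variable with $\mathrm E\chi\ge1/4$. The density $f^1$ of $\Phi_{\theta\chi}(Y)$ belongs to $\Sigma(s,L)$, and $\|f^1-1\|_2^2\ge c\rho^{2s/(s+1)}$.*

**Proof.** The density of $\Phi_\vartheta(Y)$ is $F_\vartheta(my_1)$, where $F_\vartheta$ is the derivative of the inverse of $z\mapsto z+\vartheta\sin(2\pi z)/(2\pi)$. This function is periodic in $z$, at most $2$, and smooth in $(\vartheta,z)$ for $\vartheta\le1/2$. Also $F_0=1$. Therefore

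$$
\|F_\vartheta-1\|_{\mathcal C^k}\le C_k\vartheta,\qquad F_\vartheta(z)=1-\vartheta\cos(2\pi z)+O(\vartheta^2).
$$

It follows that $f^1-1$ has Hölder norm of order $s$ at most $C\theta m^s=C\alpha$, and $L_2$ norm at least $c\theta$. Finally, $m\le2\rho^{-1/(s+1)}$. ∎

#### 6.2.2 Proof of Theorem 3.1, part 2

Let $X^0$ be a $d$-dimensional fractional Brownian motion of index $H$, started from an independent uniform point and reduced modulo $\mathbb Z^d$. It is stationary, with $f_u(y,z)=\varphi_{u^{2H}}(z-y)$. It satisfies $B_0$, the third condition following from self-similarity.

Take $\Pi$ independent of $X^0$, let $\rho=\delta^H$, and set

$$
\chi_t=\min\{1,\ 3\,\mathrm{dist}(t,\Pi)/\delta\},\qquad X^1_t=\Phi_{\theta\chi_t}(X^0_t).
$$

Then $X^1$ is stationary and equals $X^0$ on $\Pi$. Since $\mathrm E\chi_0=(1-e^{-2})/2\ge1/4$, Lemma 6.4 applies to its density.

Given $\Pi$, the density of $(X_0^1,X_u^1)$ is

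$$
F_{\theta\chi_0}(my_1)\,F_{\theta\chi_u}(mz_1)\;\varphi_{u^{2H}}\big(\Phi_{\theta\chi_u}^{-1}(z)-\Phi_{\theta\chi_0}^{-1}(y)\big). \tag{7}
$$

This is at most $Cu^{-\gamma_0}$ for $u\le1$. For $u\ge1$, the variables $\chi_0$ and $\chi_u$ are independent, so (7) gives $|g_u|\le C\exp(-u^{2H})$. Moreover,

$$
|X_v^1-X_0^1|\le\tfrac32|X_v^0-X_0^0|+\delta^H\min(1,3v/\delta)\le\tfrac32|X_v^0-X_0^0|+(3v)^H.
$$

Thus $X^1$ satisfies $B_0$. Take $\mathscr T=\Pi\cap[0,T]$ and apply (6). ∎

#### 6.2.3 Proof of Theorem 4.1, part 2

We treat the three terms of $R$ separately. In the Itô models below, $B_0$(3) follows from the Burkholder–Davis–Gundy inequality and the boundedness of the torus.

**The term $\delta^{2s/(s+2)}$ –** Let $X^0$ be a stationary Brownian motion on $\mathbb T^d$, indexed by $\mathbb R$ and independent of $\Pi$. Put

$$
m=\lceil\delta^{-1/(s+2)}\rceil,\qquad a(y)=\alpha\cos(2\pi my_1),\qquad
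\Gamma_t=\frac{A_tA_t'}{A_t+A_t'}\le A_t.
$$

Define

$$
\kappa(t)=t+a\big(X^0_{t-A_t}\big)\,\Gamma_t,\qquad X_t^1=X^0_{\kappa(t)}.
$$

The function $\kappa$ is continuous and fixes the points of $\Pi$. Between these points its derivative lies in $[1/2,3/2]$. The construction commutes with time shifts, so $X^1$ is stationary.

On each gap, $\kappa$ is determined by $\Pi$ and the value of the process at the start of the gap. Hence $X^1$ satisfies $B_1$ with $b=0$ and $\sigma=\sqrt{\kappa'}\,I$, in the filtration generated by all of $\Pi$ and the past of $X^1$. We take $\mathscr T=\Pi\cap[0,T]$. This set is $\mathcal F_0$-measurable in both models, and $X^1=X^0$ on it.

*The marginal density.* The variable $X_0^1$ has the law of $Y+\{A_0+a(Y)\Gamma_0\}^{1/2}G$ modulo $\mathbb Z^d$, where $Y$ is uniform, $G$ is standard normal, and $Y,G,\Pi$ are independent. Its Fourier coefficients vanish outside $m\mathbb Z\mathbf e$. At $\pm jm\mathbf e$, with $j\ge1$, they equal

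$$
c_j=(-1)^j\,\mathrm E\big[e^{-\lambda_jA_0}\,I_j(\alpha\lambda_j\Gamma_0)\big],\qquad\lambda_j=2\pi^2j^2m^2.
$$

Here $I_j$ is the modified Bessel function, whose power series gives

$$
\frac{(z/2)^j}{j!}\le I_j(z)\le e^z\frac{(z/2)^j}{j!},\qquad z\ge0.
$$

Use $\alpha\le1/2$, $\Gamma_0\le A_0$ and $e^{-z}z^j/j!\le z$ to obtain

$$
|c_j|\le\alpha^j\,\mathrm E\Big[e^{-\lambda_jA_0/2}\,\frac{(\lambda_jA_0/2)^j}{j!}\Big]\le C\alpha^jj^2m^2\delta.
$$

The Hölder norm of order $s$ of $f^1-1$ is therefore at most

$$
C\sum_{j\ge1}(jm)^s|c_j|\le C\alpha\,m^{s+2}\delta\le C\alpha,
$$

so $f^1\in\Sigma(s,L)$. On the other hand, $\lambda_1\delta\le8\pi^2$ and the law of $(A_0,\Gamma_0)/\delta$ is fixed. Thus

$$
\|f^1-1\|_2\ge|c_1|\ge\tfrac12\alpha\lambda_1\,\mathrm E\big[e^{-\lambda_1A_0}\Gamma_0\big]\ge c\,m^2\delta\ge c\,\delta^{s/(s+2)}.
$$

*The joint densities.* If $v/2\le v'\le3v/2$, then $\varphi_{v'}\le3^{d/2}\varphi_{3v/2}$. In particular, the conditional density $f(y\mid A_0,A_0')$ of $X_0^1$ given $\Pi$ is at most $3^{d/2}$.

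Now condition on $\Pi$ and on the past of $X^1$ at time $0$. If $(0,u]$ contains no point of $\Pi$, the increment $X_u^1-X_0^1$ is Gaussian with variance at least $u/2$. Otherwise let $\tau=u-A_u$. The increment up to $\tau$ is Gaussian with variance $\tau-\kappa(0)\ge\tau/2$. The transition density from $\tau$ to $u$ is at most $3^{d/2}\varphi_{3(u-\tau)/2}$. In both cases the conditional density of $X_u^1$ is at most $C\max(1,u^{-d/2})$. This proves the first half of $B_0$(2).

For $u\ge1$, consider the event $E=\{A_0'<u/3,\ A_u<u/3\}$, whose complement has probability at most $2e^{-u}$. On $E$ we have $\tau-\kappa(0)\ge u/3$. The density of $(X_0^1,X_u^1)$ given $\Pi$ is then

$$
f(y\mid A_0,A_0')\,f(z\mid A_u,A_u')\,\big(1+O(e^{-u/3})\big),
$$

and outside $E$ it is bounded. The variables

$$
f(y\mid A_0,A_0')\,\mathbf 1\{A_0'<u/3\}\quad\text{and}\quad f(z\mid A_u,A_u')\,\mathbf 1\{A_u<u/3\}
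$$

depend on disjoint parts of $\Pi$, so they are independent. Hence $|g_u|\le Ce^{-u/3}$. Both models are admissible, and (6) gives the bound $c\,\delta^{2s/(s+2)}$.

**The term $\eta(\varepsilon,\delta)^{s/(s+1)}$ –** Suppose first that $0<\varepsilon\le\delta/C_0$, where $C_0\ge e$ is chosen below. Let $Y$ be a stationary Brownian motion on $\mathbb T^d$. On each block $[j\varepsilon,(j+1)\varepsilon]$, let $\beta$ be the first coordinate of a lift of $Y$ minus its linear interpolant. The bridges $\beta$ are symmetric, mutually independent, and independent of the other coordinates and of the values at the ends of the blocks. Consequently

$$
X^0=Y-2\beta\,\mathbf e
$$

is again a stationary Brownian motion. Up to the end of any block, $X^0$ and $Y$ determine each other.

Let $X^1=\Phi_\theta(Y)$, with $\rho$ to be chosen. This is a uniformly elliptic diffusion whose drift is at most $\pi m\theta\le\pi\alpha$, because $s\ge1$. Lemma 6.4 and formula (7), with $\chi\equiv1$ and $H=1/2$, show that it satisfies $B_0$. We give each process its natural filtration.

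Call block $j$ *successful* if

$$
\beta_{(j+1/3)\varepsilon}>\rho\quad\text{and}\quad\beta_{(j+2/3)\varepsilon}<-\rho.
$$

The difference $X_t^1-X_t^0$ is

$$
\Big\{2\beta_t+\frac{\theta}{2\pi m}\sin\big(2\pi m(Y_t)_1\big)\Big\}\,\mathbf e,
$$

and the second term in braces is at most $\rho$ in absolute value. On a successful block the expression in braces changes sign, so it has a zero in the middle third. Let $\mathscr T$ consist of the first such zero in each successful block, restricted to $[0,T]$. Then $X^0=X^1$ on $\mathscr T$. The variable $N_t$ depends only on blocks starting before $t$, so the sampling has foresight $\varepsilon$ in both models.

It remains to check the mesh. The two bridge values, divided by $\sqrt\varepsilon$, form a fixed nondegenerate Gaussian vector. Blocks are therefore successful independently, with probability

$$
p\ge c_1\exp(-C_1\rho^2/\varepsilon),
$$

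where $c_1>0$ and $C_1\ge1$ are absolute constants. Choose

$$
\rho^2=\frac{\varepsilon\log(\delta/\varepsilon)}{2C_1}\le1,\qquad C_0=\max(e,16/c_1^2).
$$

Then $p\ge c_1\sqrt{\varepsilon/\delta}\ge4\varepsilon/\delta$. For each $t$, we have $\ell_t\le\varepsilon(1+G+G')$, where $G$ and $G'$ are stochastically dominated by a geometric variable of parameter $p$. Hence $(\mathrm E\ell_t^2)^{1/2}\le4\varepsilon/p\le\delta$, which proves (1).

By (6) and Lemma 6.4, the minimax risk is at least $c\rho^{2s/(s+1)}\ge c\,\eta(\varepsilon,\delta)^{s/(s+1)}$. If $\varepsilon>\delta/C_0$, use the same construction with foresight $\delta/C_0$ and note that $\eta(\varepsilon,\delta)\le\delta$.

**The term $\psi_T$ –** This is a standard hypercube argument. Take periodic sampling with step $\delta$. It suffices to prove the bound when the whole path on $[0,T]$ is observed.

We use densities $f^\xi=1+\sum_i\xi_i\phi_i$, with $\xi_i=\pm1$ and orthogonal smooth functions $\phi_i$ of mean zero.

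- If $d\le2$, let $m=\lceil T^{1/(2s+6)}\rceil$ and $\phi_i(x)=\alpha T^{-1/2}|i|^{-1}\cos(2\pi i\cdot x)$ for $i\in\{1,\dots,m\}^d$.
- If $d\ge3$, let $m=\lceil T^{1/(2s+d-2)}\rceil$ and $\phi_i(x)=\alpha m^{-s}\phi(mx-i)$ for $i\in\{0,\dots,m-1\}^d$. Here $\phi\ne0$ is smooth, has mean zero and is supported in the open unit cube.

In both cases $f^\xi\in\Sigma(s,L)$, $1/2\le f^\xi\le2$, $|\nabla f^\xi|\le1$, and

$$
T\|\nabla\phi_i\|_2^2\le C,\qquad\sum_i\|\phi_i\|_2^2\ge c\,\psi_T.
$$

Consider the stationary diffusion $dX_t=\frac12\nabla\log f^\xi(X_t)\,dt+dW_t$. Its density is $f^\xi$ and its drift is bounded by $1$. For times in $(0,1]$, its transition density has two-sided Gaussian bounds with constants depending only on $d$ (Aronson [4]). On the torus, the lower bound gives Doeblin's condition. Together with the upper bound, this yields $B_0$(2).

If $\xi$ and $\xi'$ differ only at $i$, Girsanov's formula shows that the Kullback divergence between the laws of the paths is

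$$
\int f^\xi\log\frac{f^\xi}{f^{\xi'}}+\frac T8\int\Big|\nabla\log\frac{f^\xi}{f^{\xi'}}\Big|^2f^\xi
\le CT\big(\|\phi_i\|_2^2+\|\nabla\phi_i\|_2^2\big)\le C.
$$

The last step uses the Poincaré inequality. By the Bretagnolle–Huber inequality [17, Chapter 2], the two error probabilities of any test between these laws sum to at least a positive constant. Averaging over $\xi$ and using orthogonality, as in Assouad's lemma, bounds the minimax risk below by $c\sum_i\|\phi_i\|_2^2\ge c\,\psi_T$. ∎

Corollary 4.2 follows by taking $\varepsilon=0$ and $\varepsilon=\infty$ in Theorem 4.1.

### 6.3 Proof of Proposition 4.3

In both cases we sample at all multiples of $\delta$ in $[0,T]$, and at some of the midpoints.

**(a)** Let $S$ be the union of every second bin. Sample at $(j+1/2)\delta$ if and only if the process is then in $S$. With backward weights, the first period contributes to the mass of $S$ the amount

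$$
\frac\delta T\Big(\mathbf 1\{X_\delta\in S\}+\tfrac12\mathbf 1\{X_{\delta/2}\in S,\ X_\delta\notin S\}\Big).
$$

With forward weights, $X_\delta$ is replaced by $X_0$. By stationarity, the expected total mass of $S$ is in both cases

$$
\mathrm{Leb}(S)+\tfrac12\,\mathrm P(X_0\in S,\ X_{\delta/2}\notin S).
$$

The set $S$ has at least $c/h$ boundary points, each with a whole bin on either side. Since $\sqrt\delta\le h/2$, the last probability is at least $c\sqrt\delta/h$. By the Cauchy–Schwarz inequality, the histogram has $\mathrm{ISB}\ge c\delta/h^2$.

If $a_j$ is its bias on bin $j$, the frequency polygon has

$$
\mathrm{ISB}=\frac h3\sum_j(a_j^2+a_ja_{j+1}+a_{j+1}^2)\ge\frac h3\sum_ja_j^2,
$$

and the same bound follows.

**(b)** Choose $z_0>0$ such that $\int K(v)\cos(2\pi zv)\,dv\ge1/2$ for $0\le z\le z_0$. Put $m=\lfloor z_0/h\rfloor$ and $\phi(y)=\cos(2\pi my)$. Let $Z_j$ be the Brownian increment between $j\delta$ and $(j+1/2)\delta$. Sample at $(j+1/2)\delta$ if and only if $Z_j\sin(2\pi mX_{j\delta})>0$.

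Since $\mathrm E\phi(X_0)=0$, the forward weighted average of $\phi$ has expectation

$$
\tfrac12\,\mathrm E\big[\{\phi(X_0+Z_0)-\phi(X_0)\}\,\mathbf 1\{Z_0\sin(2\pi mX_0)>0\}\big]
=-c_2\,m\sqrt\delta+O(m^2\delta),
$$

where $c_2>0$ is absolute. Convolution with the kernel multiplies this Fourier coefficient by at least $1/2$. When $h$ and $\sqrt\delta/h$ are small enough, Bessel's inequality gives $\mathrm{ISB}\ge c\,m^2\delta\ge c\,\delta/h^2$. ∎

## References

[1] R. Altmeyer. Approximation of occupation time functionals. arXiv:1706.03418.

[2] C. Amorino and A. Gloter. Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity. arXiv:2203.01055.

[3] C. Amorino and A. Gloter. Malliavin calculus for the optimal estimation of the invariant density of discretely observed diffusions in intermediate regime. arXiv:2208.03253.

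[4] D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22 (1968), 607–694.

[5] D. Blanke and B. Pumo. Optimal sampling for density estimation in continuous time. *J. Time Ser. Anal.* 24 (2003), 1–23.

[6] D. Bosq. Parametric rates of nonparametric estimators and predictors for continuous time processes. *Ann. Statist.* 25 (1997), 982–1000.

[7] J. V. Castellana and M. R. Leadbetter. On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* 21 (1986), 179–193.

[8] P. Chao and E. Dobriban. Statistical estimation under distribution shift: Wasserstein perturbations and minimax theory. Preprint, 2023.

[9] M. Davis, J. Obłój and P. Siorpaes. Pathwise stochastic calculus with local times. *Ann. Inst. H. Poincaré Probab. Statist.* 54 (2018), 1–21.

[10] D. Duffie and P. Glynn. Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica* 72 (2004), 1773–1808.

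[11] M. Fukasawa. Realized volatility with stochastic sampling. *Stochastic Process. Appl.* 120 (2010), 829–852.

[12] F.-X. Lejeune. Piecewise linear density estimation for sampled data. arXiv:0709.4543.

[13] Y. Li, P. A. Mykland, E. Renault, L. Zhang and X. Zheng. Realized volatility when sampling times are possibly endogenous. *Econometric Theory* 30 (2014), 580–605.

[14] G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.* 86 (2006), 68–79.

[15] E. Masry. Probability density estimation from sampled data. *IEEE Trans. Inform. Theory* 29 (1983), 696–709.

[16] B. Melamed and W. Whitt. On arrivals that see time averages. *Oper. Res.* 38 (1990), 156–172.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
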